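# The Square-Root Law Beyond Proper Learning: Optimal Coverage of Misspecified Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model is often used by drawing many responses and keeping one that a verifier accepts. Its quality is then measured by its coverage error, the probability that a target response is $N$ times more likely under the target than under the model. We study how efficient learning amplifies misspecification in this measure. For binary autoregressive linear models with horizon $H$, we give a polynomial-time learner whose coverage error is $O(1+\sqrt H/\log N)$ times the best-in-class squared Hellinger error. It trains a stack of linear attention layers by next-token prediction, and it reads the features through a number of linear projections that does not depend on their dimension. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the term $\sqrt H/\log N$ is optimal among all generators with this property, whatever their architecture. In particular, the $\sqrt H$ barrier in Hellinger distance, previously known for proper learners, holds for all these generators. For proper learners we show that the optimal term is instead $\sqrt{H/\log N}$, so proper and improper learning are polynomially separated.

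## 1 Introduction

When no model in a class matches the target, training an autoregressive model can magnify the mismatch by a factor that grows with the sequence length $H$. Rohatgi et al. (2025) measure this effect by comparing the learner's squared Hellinger error with the smallest error $\mathrm{OPT}$ in the class. For autoregressive linear models, likelihood fitting can lose a factor of order $H$, while an estimator with unlimited computation loses a constant. Jiang et al. (2026) showed that the best factor for a polynomial-time *proper* learner, one that returns a member of the class, is $\Theta(\sqrt H)$. They asked whether improper learners can do better.

Two aspects of practice bear on this question. First, a trained generator is seldom a linear function of fixed features. It typically projects the features to an embedding and then applies many nonlinear layers, which can also read the earlier tokens. A lower bound for proper learners says nothing about such generators.

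Second, a generator is often sampled many times. If a verifier selects among the responses, the generator only has to give the target's responses enough probability. Chen et al. (2025) capture this by the coverage error $\mathrm{Cov}_N$, the target probability of the responses that the generator underweights by a factor of at least $N$. We therefore study guarantees of the form
$$
\mathrm{Cov}_N(\widehat R)\le\varepsilon+C_{\rm apx}\cdot\mathrm{OPT}
$$
for a learned generator $\widehat R$, and we ask the following.

> *How far can a richer architecture and more test-time samples reduce the approximation factor of a polynomial-time learner?*

We answer this for generators of *bounded width*. These may perform any efficient computation, but they see the features through a number of linear projections that does not grow with the feature dimension.

### 1.1 Our contributions

**Efficient learning with attention.** One polynomial-time learner attains the factor $O(1+\sqrt H/\log N)$ for all $N\ge8$ simultaneously (Theorem 1). It adds rank-one linear attention layers while they reduce the next-token loss, and it never removes or reweights a trajectory.

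**A matching lower bound for every architecture of bounded width.** Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no efficient learner with output of bounded width attains $c\sqrt H/\log N$ (Theorem 2). The width may be any function of $H$ and $N$. It follows that none attains $c\sqrt H$ in squared Hellinger distance. This answers the question of Jiang et al. negatively for this class.

**A polynomial separation.** For proper learners the optimal factor is of order $\sqrt{H/\log N}$. The same holds for every bounded-width generator that uses only the features of the current position. At $\log N\asymp\sqrt H$, these learners lose a factor of order $H^{1/4}$, whereas attention loses a constant.

| Learner | Factor in coverage | Budget $N$ for a constant factor |
|---|---|---|
| Likelihood fitting | $\Omega(H/\log N)$ | $e^{\Omega(H)}$ |
| Best efficient proper learner | $\Theta(\sqrt{H/\log N})$ | $e^{\Theta(H)}$ |
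| Best efficient bounded-width learner | $\Theta(\sqrt H/\log N)$ | $e^{\Theta(\sqrt H)}$ |

Each factor is stated in the range where it exceeds a large constant. Uniform guessing covers every target once $N>2^H$, so only the last row improves the order of the exponent. We do not settle the case of unbounded width (Section 5).

### 1.2 Technical overview

The upper bound studies the score $S$, the sum over positions of the logit error times the prediction residual. On well-specified trajectories, $S$ grows like the total squared logit error $V$. A predictor that no linear layer improves satisfies $\mathbb ES\le0$, up to the accuracy. The cross terms of $S^2$ are exactly the correlation between the residuals and one attention layer, so a predictor that no attention layer improves also satisfies $\mathbb ES^2\le\mathbb EV$. Misspecified trajectories of mass $\beta$ can then shift the mean of $S$ by only about $\beta\sqrt H$. This bounds the *expectation* of $V$ on the other trajectories, and Markov's inequality gains a full factor $\log N$.

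The lower bound hides $L\asymp\log N$ signs in two tables attached to the endpoints of a Label Cover edge. Entries with consistent labels differ by the sign vector, except with probability $O(L/\sqrt H)$. We use the exceptional event to make the law of each table, and the covariance between the tables, independent of the signs. Boundedly many linear projections can then detect the signs only by concentrating on consistent labels. On a graph of low value the generator must guess them.

### 1.3 Related work

The closest work is Jiang et al. (2026). We use their model, their excess mass and their change-of-measure argument (Lemma 3.1). Their lower bound covers proper learners and context-independent mixtures. The idea of shifting a bounded table across a Label Cover edge, at the price of a rare wrap-around, is theirs. Our reduction needs a vector shift with matched covariance and a different soundness argument.

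For unrestricted learners, Rohatgi et al. (2025) exclude factors of order $\exp(\log^{1-c}\max\{d,H\})$. Xu et al. (2026) study misspecification in joint KL divergence. Chen et al. (2025) relate coverage to Best-of-$N$ sampling and use test-time training to improve its statistical rates. Our subject is the approximation factor, which persists with unlimited data.

Our training loop is multiaccuracy boosting (Hébert-Johnson et al., 2018; Kim et al., 2019). Alvarez-Melis et al. (2022) convert distinguishers into improvements of next-token predictors, and von Oswald et al. (2023) interpret linear attention as an in-context gradient step.

Combining smooth Label Cover with moment matching and an invariance principle follows Feldman et al. (2012). Khot and Saket (2011) prove hardness against arbitrary functions of boundedly many halfspaces. Daniely et al. (2014) use rare large values to cancel a small signal in lower bounds for kernel methods.

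## 2 Problem formulation and main results

### 2.1 Model, data and error

A trajectory consists of a context $x$ and tokens $y_{1:H}\in\{0,1\}^H$. A known feature map $\phi$ defines the contrasts $z_h=\phi(x,y_{<h}1)-\phi(x,y_{<h}0)\in\mathbb R^d$. Under the model $Q_\theta$, the next token is $1$ with probability $\sigma(\langle\theta,z_h\rangle)$, where $\sigma$ is the logistic function.

The parameter lies in a closed convex set $\Theta$. As in Jiang et al. (2026), we assume $\|\theta\|_2,\|\phi\|_2\le\sqrt d$ and $|\langle\theta,\phi\rangle|\le1$. Model logits thus lie in $[-2,2]$, where $\sigma'\ge\kappa:=\sigma'(2)$. Features and projections onto $\Theta$ are supplied by oracles, to any requested polynomial number of bits.

The learner receives independent trajectories from an arbitrary law $P$. A *generator* $R$ is a policy that can be sampled efficiently, and all joint laws share the context marginal of $P$. Write $p,q_\theta,q_R$ for conditional probabilities of the token sequence, and $\mathsf h^2\in[0,2]$ for the unhalved squared Hellinger distance. For $v\in\Theta$, let
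$$
\Delta_v=\mathsf h^2(P,Q_v),\qquad \alpha_v=\int(p-2q_v)_+\le2\Delta_v,\qquad \mathrm{OPT}=\inf_v\Delta_v .
$$
For $N\ge8$, the coverage error is
$$
\mathrm{Cov}_N(R)=P\bigl(p\ge N q_R\bigr).
$$
Suppose that a verifier accepts all responses of the target. By Markov's inequality, $\lceil2N\log(1/\varepsilon)\rceil$ samples from $R$ contain an accepted response, except with probability $2\,\mathrm{Cov}_N(R)+\varepsilon$. Also, $p\le4(\sqrt p-\sqrt{q_R})^2$ wherever $p\ge4q_R$, so
$$
\mathrm{Cov}_8(R)\le4\,\mathsf h^2(P,R).\tag{1}
$$

**Definition 1 (Output classes).** A generator has *width $k$* if there are $w_1,\dots,w_k\in\mathbb R^d$ such that it accesses the context only through the numbers $\langle w_j,\phi(x,y')\rangle$, for token strings $y'$ of its choice. It is also *memoryless* if its next-token law at $(x,y_{<h})$ depends only on $h$ and the numbers $\langle w_j,\phi(x,y_{<h}a)\rangle$ for $a\in\{0,1\}$.

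The learner chooses the vectors $w_j$, which need not lie in $\Theta$. A proper output is memoryless of width one. A network of any depth, or a gated mixture of experts, has width $k$ if its only access to the features is a linear embedding into $\mathbb R^k$. Throughout, $C$ and $c$ denote positive universal constants.

### 2.2 Main results

**Theorem 1 (Efficient learning with optimal coverage).** *Let $0<\varepsilon,\delta<1/2$. The following guarantees hold with probability at least $1-\delta$, using $(d+\log(1/\delta))\,\mathrm{poly}(H/\varepsilon)$ trajectories and polynomial time.*

*(a) Algorithm 1 returns a generator $\widehat R$ of width $\mathrm{poly}(H/\varepsilon)$ such that, for all $v\in\Theta$ and all $N\ge8$,*
$$
\mathrm{Cov}_N(\widehat R)\le\varepsilon+2\alpha_v+C\,\frac{\Delta_v+\sqrt H\alpha_v}{\log N},
\qquad
\mathsf h^2(P,\widehat R)\le\varepsilon+C(\Delta_v+\sqrt H\alpha_v).
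$$
*In particular, $\mathrm{Cov}_N(\widehat R)\le\varepsilon+C(1+\sqrt H/\log N)\,\mathrm{OPT}$.*

*(b) Given $N\ge8$, one further convex program returns $\widehat\theta\in\Theta$ with*
$$
\mathrm{Cov}_N(Q_{\widehat\theta})\le\varepsilon+C\bigl(1+\sqrt{H/\log N}\bigr)\mathrm{OPT}.
$$

**Theorem 2 (Computational lower bound for bounded width).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a universal $c>0$ with the following property. Fix $H$, $N\ge8$ and $k$. No randomized learner running in time polynomial in $d$ achieves either of the following guarantees with probability $9/10$ on every instance of horizon $H$.*

*(a) For $\log N\le c\sqrt H$, with outputs of width $k$:*
$$
\mathrm{Cov}_N(\widehat R)\le\tfrac1{20}+c\,\frac{\sqrt H}{\log N}\,\mathrm{OPT}.
$$

*(b) For $\log N\le cH$, with memoryless outputs of width $k$:*
$$
\mathrm{Cov}_N(\widehat R)\le\tfrac1{20}+c\,\sqrt{H/\log N}\;\mathrm{OPT}.
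$$

The constant $c$ does not depend on $k$. Taking $N=8$ in (a) and using (1) shows that, for all large $H$ and every $k$, the guarantee $\mathsf h^2(P,\widehat R)\le1/80+c'\sqrt H\,\mathrm{OPT}$ is also impossible, for a universal $c'>0$.

### 2.3 Amplification of likelihood fitting

The first row of the table follows by rescaling the example of Jiang et al. (2026). Take $d=1$, $\Theta=[0,1]$ and $L=2\kappa^{-2}\log N\le H/2$. A context of probability $L/H$ has contrasts $1$ and the all-ones response. The other context has contrasts $\sqrt{L/H}$ and fair tokens. Thus $\mathrm{OPT}\le\Delta_0\le2L/H$.

The population log loss has derivative at most $L/4-L/(1+e)<0$, so its minimizer is $\theta=1$. On the common context, $\sum_y\sqrt{pq_1}\le e^{-\kappa^2L/2}=1/N$, and Markov's inequality gives $P(p<Nq_1\mid x)\le N^{-1/2}$. Hence $\mathrm{Cov}_N(Q_1)\ge1/4$.

## 3 Efficient learning with attention

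The algorithm maintains next-token probabilities $\pi_h\in[0,1]$, which are functions of $(x,y_{<h})$. Let $r_h=y_h-\pi_h$, and let $f_h$ be the logit of $\pi_h$ clipped to $[-2,2]$. For $w\in\mathbb R^{d+1}$ and a clipping level $K$, put
$$
a^w_h=\operatorname{clip}_{[-K,K]}\langle w,(z_h,f_h)\rangle,\qquad
\psi^{1,w}_h=a^w_h,\qquad
\psi^{2,w}_h=a^w_h\sum_{j<h}a^w_jr_j .
$$
We call $\psi^{1,w}$ a linear layer. The function $\psi^{2,w}$ is a causal linear attention layer, with scalar queries and keys $a^w$ and with the residuals as values. Both are determined before $y_h$ is drawn. Their correlations with the residuals are
$$
J_i(w)=\mathbb E_P\sum_h\psi^{i,w}_hr_h,\qquad i=1,2.
$$
We call $\pi$ *$\gamma$-stable* if $J_i((v,-1))\le\gamma$ for both $i$ and all $v\in\Theta$.

> **Algorithm 1: Boosting with linear attention**
>
> 1. Set $\gamma=c\varepsilon$, $K=1000H^2/\gamma$, $\eta=\gamma/(4K^4H^3)$ and $\pi_h\equiv1/2$.
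> 2. On a fresh sample, search for a layer with $J_i(w)\ge\gamma/4$, as in Lemma 3.4.
> 3. If one is found, replace $\pi_h$ by $\operatorname{clip}_{[0,1]}(\pi_h+\eta\psi^{i,w}_h)$ for all $h$, and return to step 2.
> 4. Otherwise output the generator $\widehat R$ with logits $f_h$.

### 3.1 From logit error to coverage

Fix a comparator $v\in\Theta$. Let $\mathcal I=\{p\le4q_v\}$ and $\beta=P(\mathcal I^c)$. Then $\beta\le2\alpha_v$, because $p\le2(p-2q_v)$ outside $\mathcal I$.

**Lemma 3.1.** *If $\mathbb E_{Q_v}e^F\le1$, then $\mathbb E_P[\mathbf 1_{\mathcal I}F]\le11\Delta_v$.*

*Proof.* Put $Y=e^{F/2}-1\ge\max\{-1,F/2\}$ and $s^2=\mathbb E_{Q_v}Y^2$. The hypothesis gives $\mathbb E_{Q_v}Y\le-s^2/2$. On $\mathcal I$ we have $|p-q_v|\le3\sqrt{q_v}\,|\sqrt p-\sqrt{q_v}|$. Outside $\mathcal I$ we have $q_v\le(\sqrt p-\sqrt{q_v})^2$, so $Q_v(\mathcal I^c)\le\Delta_v$. By Cauchy–Schwarz,
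$$
\mathbb E_P[\mathbf 1_{\mathcal I}Y]\le-s^2/2+\Delta_v+3s\sqrt{\Delta_v}\le\tfrac{11}2\Delta_v .\qquad\square
$$

For any generator $R$ with logits $f_h\in[-2,2]$, define
$$
g_h=\langle v,z_h\rangle,\qquad t_h=g_h-f_h,\qquad V=\sum_ht_h^2,\qquad M=\sum_ht_h\bigl(y_h-\sigma(g_h)\bigr).
$$
Since $t_h$ is predictable, Hoeffding's lemma gives
$$
\mathbb E_{Q_v}\exp(\lambda M-\lambda^2V/8)\le1\qquad(\lambda\in\mathbb R).\tag{2}
$$
Since $\sigma'\le1/4$, a Taylor expansion at each token gives
$$
\log(q_v/q_R)\le M+V/8.\tag{3}
$$

**Lemma 3.2.** *With $\ell=\log N$,*
$$
\mathrm{Cov}_N(R)\le\beta+\frac C\ell\Bigl(\Delta_v+\mathbb E_P[\mathbf 1_{\mathcal I}\min\{V,\ell\}]\Bigr),
\qquad
\mathsf h^2(P,R)\le2\beta+22\Delta_v+\tfrac14\mathbb E_P[\mathbf 1_{\mathcal I}V].
$$

*Proof.* Replace $t_h$ by the predictable variable $t_h\mathbf 1\{\sum_{j\le h}t_j^2\le\ell\}$, and call the resulting sums $\widetilde M$ and $\widetilde V$. Then $\widetilde V\le\min\{V,\ell\}$, and (2) still holds. Averaging (2) over $\lambda=\pm1$ and applying Lemma 3.1 gives
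$$
\mathbb E_P[\mathbf 1_{\mathcal I}\log\cosh\widetilde M]\le11\Delta_v+\tfrac18\mathbb E_P[\mathbf 1_{\mathcal I}\widetilde V].
$$
Suppose that a trajectory in $\mathcal I$ has $p\ge Nq_R$. Then $\log(q_v/q_R)\ge\log(N/4)\ge\ell/3$. By (3), either $V>\ell$ or $\widetilde M\ge5\ell/24$. In the second case $\log\cosh\widetilde M\ge c\ell$, since $\ell\ge2$. Markov's inequality in each case proves the first bound.

For the second bound, use
$$
\mathsf h^2(P,R)=2\,\mathbb E_P\bigl[1-\sqrt{q_R/p}\bigr]\le2\beta+\mathbb E_P[\mathbf 1_{\mathcal I}\log(p/q_R)].
$$
By (3), the logarithm is at most $\log(p/q_v)+(M-V/8)+V/4$. Lemma 3.1 applies to each of the first two terms. $\square$

### 3.2 Stability controls the logit error

**Lemma 3.3.** *If $\pi$ is $\gamma$-stable, its clipped logits satisfy*
$$
X:=\mathbb E_P[\mathbf 1_{\mathcal I}V]\le C\bigl(\Delta_v+\sqrt H\,\beta+\gamma\bigr).
$$

*Proof.* For $w=(v,-1)$ we have $a_h^w=t_h$, because $|t_h|\le4\le K$. Put $S=\sum_ht_hr_h$. Stability gives
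$$
\mathbb E_PS=J_1(w)\le\gamma,\qquad
\mathbb E_PS^2=\mathbb E_P\sum_ht_h^2r_h^2+2J_2(w)\le X+16H\beta+2\gamma .
$$
By Cauchy–Schwarz on $\mathcal I^c$,
$$
\mathbb E_P[\mathbf 1_{\mathcal I}S]\le\gamma+\sqrt{\beta(X+16H\beta+2\gamma)}.\tag{4}
$$

For a lower bound, note that $\sigma(f_h)$ lies between $\pi_h$ and $\sigma(g_h)$. Hence
$$
t_h\bigl(\sigma(g_h)-\pi_h\bigr)\ge t_h\bigl(\sigma(g_h)-\sigma(f_h)\bigr)\ge\kappa t_h^2,
$$
and so $S\ge M+\kappa V$. Lemma 3.1 and (2) with $\lambda=-4\kappa$ give $\mathbb E_P[\mathbf 1_{\mathcal I}(M+\kappa V/2)]\ge-3\Delta_v/\kappa$. Therefore
$$
\mathbb E_P[\mathbf 1_{\mathcal I}S]\ge\kappa X/2-3\Delta_v/\kappa .
$$
Combine this with (4), using $\sqrt{\beta X}\le\kappa X/4+\beta/\kappa$ and $\sqrt{2\beta\gamma}\le\beta+\gamma$. $\square$

### 3.3 Finding layers and the proof of Theorem 1

Maximizing $J_2((v,-1))$ over $\Theta$ is a nonconvex problem. However, the new layer need not come from $\Theta$, so a semidefinite relaxation suffices. Appendix A proves the following.

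**Lemma 3.4.** *Given $\pi$, there is a polynomial-time search that uses $(d+\log(1/\delta'))\,\mathrm{poly}(H/\gamma)$ fresh trajectories. With probability at least $1-\delta'$, it either returns $(i,w)$ with $J_i(w)\ge\gamma/4$ or correctly reports that $\pi$ is $\gamma$-stable.*

*Proof of Theorem 1(a).* Consider the next-token square loss $\mathbb E_P\sum_hr_h^2$, which starts at $H/4$. Clipping to $[0,1]$ cannot increase it, and $|\psi_h^{i,w}|\le K^2H$. An update therefore reduces it by at least
$$
2\eta\cdot\gamma/4-\eta^2K^4H^3=\gamma^2/(16K^4H^3).
$$
If no search fails, there are at most $T_*=4K^4H^4/\gamma^2$ updates. Take $\delta'=\delta/(2T_*+2)$. With probability at least $1-\delta/2$, the algorithm stops within this number of updates at a $\gamma$-stable predictor; otherwise we halt it. Lemmas 3.2 and 3.3 then give both bounds for every $v$ and $N$.

Each layer uses one linear projection of the features, so the width is at most $T_*$. Evaluating the layers in order takes polynomial time. Each layer has a polynomial Lipschitz constant, so polynomially many bits of precision suffice. $\square$

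*Proof of Theorem 1(b).* We distill $\widehat R$ into the class. With its logits $f_h$ and $\ell=\log N$, put
$$
V_\theta=\sum_h(\langle\theta,z_h\rangle-f_h)^2,\qquad
\Phi(\theta)=\mathbb E_P\bigl[\sqrt{1+V_\theta/\ell}-1\bigr].
$$
The square root is the norm of an affine function of $\theta$, so the integrand is convex. Minimize its average on a fresh sample by projected gradient descent. By the uniform convergence in Appendix A, with probability at least $1-\delta/2$ the result satisfies $\Phi(\widehat\theta)\le\Phi(v)+\gamma$ for all $v\in\Theta$.

For $s\ge0$ we have $\frac13\min\{1,s\}\le\sqrt{1+s}-1\le\min\{s/2,\sqrt s\}$. The upper estimate gives
$$
\Phi(v)\le X/(2\ell)+4\beta\sqrt{H/\ell}.
$$
The squared logit error $V'$ between $\widehat\theta$ and $v$ is at most $2V_v+2V_{\widehat\theta}$, so the lower estimate gives
$$
\mathbb E_P\min\{1,V'/\ell\}\le12\,\Phi(v)+6\gamma .
$$
Apply Lemma 3.2 to $Q_{\widehat\theta}$, bound $X$ by Lemma 3.3, and use $\sqrt H/\ell\le\sqrt{H/\ell}$ and $\beta\le4\Delta_v$. $\square$

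## 4 Computational lower bound for bounded width

A smooth Label Cover instance is a regular graph with vertex set $\mathcal V$ and alphabets $\Sigma,\Sigma'$. Each edge $e$ has a map $\pi_{e,u}:\Sigma\to\Sigma'$ at each endpoint $u$. A labeling satisfies $e$ if its two labels have the same image. We use the following theorem of Guruswami et al. (2016), in the form given by Briët et al. (2017).

**Smooth Label Cover hardness.** *For every $\zeta>0$ there is $D=D(\zeta)$ such that, for every $\vartheta>0$, it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a $\zeta$ fraction of the edges. The instances have alphabets of constant size, and all preimages under the maps $\pi_{e,u}$ have size at most $D$. For every vertex $u$ and labels $s\ne s'$, a random edge $e$ at $u$ has $\pi_{e,u}(s)=\pi_{e,u}(s')$ with probability at most $\vartheta$.*

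### 4.1 The instance

Fix integers $L\ge1$ and $m\ge2\sqrt L$. The construction rests on a coupling whose marginals and covariance hide a shift. It is proved in Appendix B.

**Lemma 4.1.** *For each $b\in\{-1,1\}^L$ there is a law $\mathcal C_b$ of a pair $U,U'\in\{1-m,\dots,m-1\}^L$ with*
$$
\mathbb P(U'\ne U+b)\le302\sqrt L/m,
$$
*such that the law of $U$, the law of $U'$ and the matrix $\mathbb E[U'U^\top]$ do not depend on $b$.*

Let $d=|\mathcal V||\Sigma|$, and let $\Theta$ be a product of probability simplices, one per vertex. A context consists of:

- a uniform edge $e=(u,u')$, with a uniform orientation;
- a uniform sign vector $b\in\{-1,1\}^L$;
- independent pairs $(U_i,U_i')\sim\mathcal C_b$, for $i\in\Sigma'$;
- noise vectors $\xi_s,\xi'_s\in[-1,1]^L$, for $s\in\Sigma$, whose coordinates are independent with density $\frac32(1-|t|)_+^2$.

The first $LT\le H$ tokens form $L$ blocks of a length $T$ chosen below. Throughout block $j$, the contrast has coordinates
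$$
z_{u,s}=-\frac{(U_{\pi_{e,u}(s)}+\xi_s/H)_j}{2m},\qquad
z_{u',s}=\frac{(U'_{\pi_{e,u'}(s)}+\xi'_s/H)_j}{2m},
$$
and it vanishes at all other vertices. The action features are $\pm z/2$. The target draws independent tokens with logit $b_j/(2m)$ in block $j$. Any remaining tokens are fair and have zero features. Write $p_b$ for this conditional law.

All entries of $z$ have magnitude at most $1/2$, so the norm bounds of Section 2.1 hold.

Suppose that a labeling satisfies every edge, and take its one-hot parameter. Let $i$ be the common image of the two labels on $e$. Unless $U_i'\ne U_i+b$, every model logit is within $1/(mH)$ of the target logit. The conditional KL divergence, and hence the conditional squared Hellinger distance, is then at most $1/(8m^2H)$. Therefore
$$
\mathrm{OPT}\le605\sqrt L/m\quad\text{on satisfiable instances.}\tag{5}
$$

### 4.2 Soundness against linear projections

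Fix any $w_1,\dots,w_k\in\mathbb R^d$. For each vertex $u$, choose a matrix $A_u$ whose rows are an orthonormal basis for the span of their restrictions to $u$. Write $A_{u,s}$ for its columns and $a_{u,s}=\|A_{u,s}\|_2$, so that $\sum_sa_{u,s}^2\le k$. Everything the generator can read is determined by $e$ and the vector
$$
Z=\Bigl(\sum_sA_{u,s}\otimes(U_{\pi_{e,u}(s)}+\xi_s/H),\ \sum_sA_{u',s}\otimes(U'_{\pi_{e,u'}(s)}+\xi'_s/H)\Bigr),
$$
which has dimension at most $2kL$. Let $\mathcal Z_{e,b}$ be its law given $e$ and $b$, and let $\mathbf 1$ denote the all-ones sign vector.

**Lemma 4.2.** *There are $\zeta,\vartheta>0$, depending only on $H,L,m,k$, such that on every instance of value at most $\zeta$ and for all $w_1,\dots,w_k$,*
$$
\mathbb E_{e,b}\,\mathrm{TV}(\mathcal Z_{e,b},\mathcal Z_{e,\mathbf 1})\le1/100 .
$$

*Proof.* **Smoothing.** The square root of the noise density has a derivative of squared $L^2$ norm $3$. Translating the noise by a vector $\tau$ therefore moves its law by at most $\sqrt3\|\tau\|_2$ in Hellinger distance. Since the rows of $A_u$ and $A_{u'}$ are orthonormal, a translation of $Z$ by $\tau$ results from a translation of the noise of norm $H\|\tau\|_2$.

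Let $G$ be a standard Gaussian vector and $\varsigma>0$. For any measurable $F$ with values in $[0,1]$, put $F_\varsigma(z)=\mathbb EF(z+\varsigma G)$. Then
$$
|\mathbb EF(Z)-\mathbb EF_\varsigma(Z)|\le H\varsigma\sqrt{6kL}.
$$
The third derivative of $F_\varsigma$ has norm at most $C\varsigma^{-3}$ as a trilinear form.

**Replacement.** Change the law of the pairs $(U_i,U_i')$ from $\mathcal C_b$ to $\mathcal C_{\mathbf 1}$ one at a time. Put
$$
\omega_i=\sum_{s\in\pi_{e,u}^{-1}(i)}a_{u,s},\qquad \omega'_i=\sum_{s\in\pi_{e,u'}^{-1}(i)}a_{u',s}.
$$
The contributions $Y$ and $Y'$ of $U_i$ and $U'_i$ to $Z$ have norms at most $m\sqrt L\,\omega_i$ and $m\sqrt L\,\omega'_i$. Condition on the sum $z$ of all other contributions. Then
$$
F_\varsigma(z+Y+Y')=F_\varsigma(z+Y)+F_\varsigma(z+Y')-F_\varsigma(z)+\int_0^1\!\!\int_0^1\nabla^2F_\varsigma(z+sY+s'Y')[Y,Y']\,ds\,ds' .
$$
The integral differs from $\nabla^2F_\varsigma(z)[Y,Y']$ by at most $C\varsigma^{-3}\|Y\|\|Y'\|(\|Y\|+\|Y'\|)$. By Lemma 4.1, this bilinear term and the first three terms have expectations independent of $b$. Hence
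$$
\mathrm{TV}(\mathcal Z_{e,b},\mathcal Z_{e,\mathbf 1})\le2H\varsigma\sqrt{6kL}+C\bigl(m\sqrt L/\varsigma\bigr)^3\,\Gamma_e,
\qquad
\Gamma_e=\sum_i\omega_i\omega'_i(\omega_i+\omega'_i).\tag{6}
$$

**Decoding.** For a threshold $\lambda>0$, call a label $s$ *large* at $u$ if $a_{u,s}>\lambda$. Dropping the other labels reduces each $\omega_i$ and $\omega'_i$ by at most $D\lambda$. By Cauchy–Schwarz, $\sum_i\omega_i^2$ and $\sum_i\omega_i'^2$ are at most $Dk$. Thus $\Gamma_e$ decreases by at most $6D^2k\lambda$.

Each vertex has at most $k/\lambda^2$ large labels. By smoothness, both maps of $e$ are injective on large labels, except with probability $\vartheta k^2/\lambda^4$. On this event of injectivity, Cauchy–Schwarz bounds the remaining part of $\Gamma_e$ by
$$
2\sqrt k\,\Bigl(\sum_{\pi_{e,u}(s)=\pi_{e,u'}(s')}a_{u,s}^2\,a_{u',s'}^2\Bigr)^{1/2}.
$$
Label the vertices independently, giving $u$ the label $s$ with probability at least $a_{u,s}^2/k$. Since the value is at most $\zeta$, the inner sum has mean at most $k^2\zeta$ over $e$. By Jensen's inequality and (6),
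$$
\mathbb E_{e,b}\mathrm{TV}(\mathcal Z_{e,b},\mathcal Z_{e,\mathbf 1})\le2H\varsigma\sqrt{6kL}+C\bigl(m\sqrt L/\varsigma\bigr)^3\bigl(2k^{3/2}\sqrt\zeta+6D^2k\lambda\bigr)+\frac{\vartheta k^2}{\lambda^4}.
$$
Choose $\varsigma$, then $\zeta$, which fixes $D$, then $\lambda$, and finally $\vartheta$, each small enough. $\square$

### 4.3 Detecting the error and the proof of Theorem 2

We use the statistic
$$
\mathsf c(R)=\mathbb E_x\sum_y\min\{p_b(y),\,Nq_R(y\mid x)\}\ \ge\ 1-\mathrm{Cov}_N(R).
$$
For a generator of width $k$, the inner sum is a function of $(b,e,Z)$ with values in $[0,1]$. On an instance of low value, Lemma 4.2 lets us replace $\mathcal Z_{e,b}$ by $\mathcal Z_{e,\mathbf 1}$ at a cost of $1/100$. After the replacement, $b$ is uniform and independent of $q_R(\cdot\mid x)$.

**General generators.** Take
$$
L=\lceil20\log N\rceil,\qquad m=\bigl\lfloor\sqrt{H/(500L)}\bigr\rfloor,\qquad T=500m^2 .
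$$
The condition $\log N\le c\sqrt H$ ensures $m\ge2\sqrt L$. By (5), satisfiable instances have $\mathrm{OPT}\le C\log N/\sqrt H$.

Let $E_b$ be the set of responses whose block majorities agree with $b$ in at least $0.9L$ blocks, with ties broken by a fixed rule. Each target token in a block has bias at least $1/(12m)$. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-1000/144}<10^{-3}$. Markov's inequality gives $p_b(E_b^c)\le1/100$.

On the other hand, a fixed response lies in $E_b$ for at most an $e^{-0.32L}$ fraction of the sign vectors. On an instance of low value, every generator of width $k$ therefore satisfies
$$
\mathsf c(R)\le\tfrac1{100}+\tfrac1{100}+Ne^{-0.32L}<0.6 .
$$

**Memoryless generators.** Take
$$
L=1,\qquad m=\bigl\lfloor\sqrt{H/(1000\log N)}\bigr\rfloor,\qquad T=H .
$$
The condition $\log N\le cH$ ensures $m\ge2$. By (5), satisfiable instances have $\mathrm{OPT}\le C\sqrt{\log N/H}$.

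The contrasts do not depend on earlier tokens, so $q_R(\cdot\mid x)$ is a product law. The one-token laws of $p_{+1}$ and $p_{-1}$ are at Hellinger distance at least $1/(6m)$. By the triangle inequality, for at least one sign $b$ the squared one-token distances between $p_b$ and $q_R$ sum to at least $H/(144m^2)$. For that sign,
$$
\sum_y\min\{p_b,Nq_R\}\le\sqrt N\sum_y\sqrt{p_bq_R}\le\sqrt N\,e^{-H/(288m^2)}\le\tfrac1{100}.
$$
Thus $\mathsf c(R)\le\frac12+\frac2{100}<0.6$ on an instance of low value.

**The reduction.** Suppose that a learner as in either part of Theorem 2 exists. On a satisfiable instance, for $c$ small enough, its output has $\mathrm{Cov}_N\le0.1$, and hence $\mathsf c\ge0.9$, with probability at least $9/10$. On an instance of low value, every permitted output has $\mathsf c<0.6$.

Since $H,N,k$ are fixed, so are the alphabets, and $d$ is linear in the number of vertices. We simulate the data and both oracles from the graph (Appendix B). There are only $2^H$ responses, so a constant number of contexts and rollouts estimates $\mathsf c(\widehat R)$ to within $0.1$ with probability $9/10$. Comparing the estimate with $3/4$ decides smooth Label Cover with bounded error in polynomial time, contrary to $\mathrm{NP}\not\subseteq\mathrm{BPP}$. $\square$

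Part (a) also covers the context-independent mixtures of Jiang et al. (2026). Replacing a mixture by the average of $k$ sampled components gives width $k$ and changes $\mathsf c$ by at most $N\sqrt{2^H/k}$ in expectation.

## 5 Discussion and open problems

*Unbounded width.* A generator that reads every feature can recover $b$ in our instances, so Theorem 2 leaves the optimal factor for unrestricted outputs open. It does show that any improvement in order must use a number of projections that grows with $d$.

*Sample complexity.* Our sample size is linear in $d$ but carries a large polynomial in $H/\varepsilon$. Can the same coverage be attained with the nearly horizon-free sample size that Jiang et al. (2026) achieve in Hellinger distance?

## References

- D. Alvarez-Melis, V. Garg and A. Kalai. Are GANs overkill for NLP? NeurIPS, 2022.
- J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
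- F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy and D. Foster. The coverage principle: How pre-training enables post-training. 2025.
- A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.
- V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 2012.
- V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.
- D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 1992.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
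- T. Jiang, H. Zhang, Y. Li and S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
- S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences*, 2011.
- M. Kim, A. Ghorbani and J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. AIES, 2019.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- Y. Xu, Y. Yuan and R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

## A Remaining proofs for Theorem 1

**Uniform convergence.** We use two bounds from Haussler (1992).

- A class with values in $[-K,K]$ and pseudo-dimension $d'$ has $L^1$ covering number at most $(CK/s)^{2d'}$ at scale $s\le K$, under every probability measure.
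- Suppose that a class with values in $[-B,B]$ has such covering numbers at most $\mathcal N$ at scale $c\tau$. Then its empirical means on $n$ samples are uniformly within $\tau$ of their expectations, except with probability $C\mathcal Ne^{-cn\tau^2/B^2}$.

Condition on the current predictor. For each $h$, the clipped linear functions $a_h^w$ have pseudo-dimension at most $d+1$. The integrands of $J_1$ and $J_2$ are functions of $(a^w_1,\dots,a^w_H)$ whose magnitudes and Lipschitz constants are $\mathrm{poly}(H/\gamma)$. Taking a product of $H$ covers gives $\log\mathcal N=O(dH\log(H/\gamma))$.

Hence $(d+\log(1/\delta'))\,\mathrm{poly}(H/\gamma)$ fresh trajectories ensure that the empirical correlations satisfy
$$
\sup_{i,w}|\widehat J_i(w)-J_i(w)|\le\gamma/8\tag{7}
$$
with probability at least $1-\delta'/2$. The same argument applies to the integrand of $\Phi$, which is a bounded Lipschitz function of the $H$ model logits.

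**Proof of Lemma 3.4.** Write $\bar z_h=(z_h,f_h)$. The search produces a list of layers and returns any with $\widehat J_i(w)\ge\gamma/2$. If there is none, it reports stability. By (7), a returned layer has $J_i(w)\ge\gamma/4$. It remains to find a layer when $\bar v=(v,-1)$ violates stability, in which case $\widehat J_i(\bar v)\ge7\gamma/8$ for some $i$.

For $i=1$, maximize $\widehat J_1(w)$ subject to $\|w\|_2^2\le d+1$ and $|\langle w,\bar z_h\rangle|\le4$ at every sampled token. Clipping is inactive on this convex set, so the objective is linear. Since $\bar v$ is feasible, solving to accuracy $\gamma/8$ gives a suitable layer.

For $i=2$, maximize the sample average of
$$
\sum_{j<h}r_jr_h\,\bar z_j^\top\Lambda\bar z_h
$$
over $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le d+1$ and $\bar z_h^\top\Lambda\bar z_h\le16$ at every sampled token. The matrix $\bar v\bar v^\top$ is feasible, so in polynomial time we find a feasible $\Lambda$ of value at least $3\gamma/4$.

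Draw $w=\Lambda^{1/2}\chi$ for a uniform sign vector $\chi$, and put $G_h=\langle w,\bar z_h\rangle$. Then
$$
\mathbb EG_jG_h=\bar z_j^\top\Lambda\bar z_h,\qquad \mathbb EG_h^2\le16,\qquad \mathbb EG_h^4\le768 .
$$
Since $|G_h-a^w_h|\le G_h^2/K$,
$$
\mathbb E|G_jG_h-a^w_ja^w_h|\le\mathbb E\bigl[|G_j|G_h^2+|G_h|G_j^2\bigr]/K\le222/K .
$$
There are fewer than $H^2/2$ pairs, so $\mathbb E\widehat J_2(w)\ge3\gamma/4-111H^2/K\ge5\gamma/8$. Also $\widehat J_2\le K^2H^2$, so one draw has $\widehat J_2(w)\ge\gamma/2$ with probability at least $\gamma/(8K^2H^2)$. A list of $\lceil8K^2H^2\gamma^{-1}\log(2/\delta')\rceil$ draws contains such a layer, except with probability $\delta'/2$. $\square$

## B Remaining proofs for Theorem 2

**Proof of Lemma 4.1.** Let $\mu$ be the law on $\mathbb Z$ given by
$$
\mu(j)=\frac{3(m-|j|)_+^2}{2m^3+m}.
$$
It is symmetric, with variance $s^2=(m^4-1)/(10m^2+5)$, which is at least $m^2/12$ for $m\ge2$. Its squared Hellinger distance from its unit translate is $6m/(2m^3+m)\le3/m^2$. Thus $\nu=\mu^{\otimes L}$ is within Hellinger distance $\sqrt{3L}/m$ of its translate by $\mathbf 1$. Both marginals of every coupling below equal $\nu$. We first treat $b=\mathbf 1$.

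*A maximal coupling.* Put mass $\min\{\nu(x),\nu(x+\mathbf 1)\}$ on each pair $(x,x+\mathbf 1)$, and couple the two residual measures independently. The residual event $E$ has probability at most $\sqrt{3L}/m$. On $E$, the two marginal measures are
$$
\bigl(\nu(x)-\nu(x\pm\mathbf 1)\bigr)_+\le2\sqrt{\nu(x)}\,\bigl|\sqrt{\nu(x)}-\sqrt{\nu(x\pm\mathbf 1)}\bigr|.
$$
For a unit vector $a$, independence and symmetry give $\mathbb E_\nu\langle a,x\rangle^4\le3m^4$. By Cauchy–Schwarz, both $\mathbb E[\mathbf 1_E\langle a,U\rangle^2]$ and $\mathbb E[\mathbf 1_E\langle a,U'\rangle^2]$ are at most $6m\sqrt L$. The difference $W=U'-U$ therefore satisfies
$$
\mathbb E\langle a,W\rangle^2\le L+24m\sqrt L\le25m\sqrt L .\tag{8}
$$

*Removing the off-diagonal covariance.* If $L=1$, the cross moment is already diagonal. Otherwise, the coupling is invariant under simultaneous permutations of the coordinates, so all off-diagonal entries of $\mathbb E[U'U^\top]$ have a common value $\rho$. Then
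$$
\mathbb E\langle\mathbf 1,W\rangle^2-\mathbb E\|W\|_2^2=-2\rho L(L-1).
$$
By (8), both terms on the left lie in $[0,25mL^{3/2}]$. Hence $|\rho|\le25m/\sqrt L$.

Consider a second coupling, in which $U\sim\nu$ and $U'$ is a uniformly random permutation of the coordinates of $U$, multiplied by a fixed sign. Every entry of its cross moment equals $\pm s^2/L$. Choose the sign opposite to that of $\rho$, and use this coupling with probability
$$
\frac{|\rho|}{|\rho|+s^2/L}\le\frac{300\sqrt L}m ,
$$
and the maximal coupling otherwise. The resulting law $\mathcal C_{\mathbf 1}$ has a diagonal cross moment, and $U'=U+\mathbf 1$ except with probability $302\sqrt L/m$.

*General signs.* Obtain $\mathcal C_b$ by multiplying both $U$ and $U'$ coordinatewise by $b$. This turns the shift into $b$. It preserves $\nu$, and it preserves the cross moment because that matrix is diagonal. $\square$

**Simulation.** The laws $\mathcal C_b$ have constant size and rational probabilities, and projection onto $\Theta$ consists of simplex projections. We sample the continuous noise lazily, revealing further bits as the learner or the generator requests them.

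The vectors $w_j$ have polynomial bit length. Because of the noise, each projection of a feature is either identically zero given the edge or has a density bounded by $2^{\mathrm{poly}(d)}$. Polynomially many noise bits therefore determine all requested bits of all projections, except with exponentially small probability. Target tokens can be sampled to the same accuracy, so the simulation preserves the constant gaps in Section 4.3.
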